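# A Necessary and Sufficient Condition for Regularity of Neural Networks with an Extra Analog Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**—A binary-state recurrent network with one extra analog unit is known to accept a regular language if its feedback weight $a$ satisfies $0<|a|<1$ and all expansions of its thresholds are eventually quasi-periodic. We replace this sufficient condition by a necessary and sufficient one, valid for arbitrary real weights with $|a|\notin\{0,1\}$. When $0<|a|<1$ and $a$ is not an algebraic number with a conjugate on the unit circle, we reduce the condition to finitely many test points. We also show, under these assumptions, that the language is regular iff the same network works correctly in a finite-precision interval arithmetic. For rational weights with $0<|a|<1$, inclusion and equality with a given regular language become decidable, and regularity becomes semi-decidable. For such weights, the context-sensitive upper bound extends to networks that may spend unbounded time on each input symbol.

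## I. INTRODUCTION

What a recurrent neural network can compute is governed by the numbers that serve as its weights. With integer weights and binary states it is a finite automaton, whereas rational weights and saturated-linear units suffice to simulate any Turing machine [7]. Between these models Šíma [1], [2] placed the binary-state network with one extra analog unit (NN1A). He represented its languages by means of cut languages and drew two general conclusions for rational weights. Every NN1A language is context-sensitive [1, Theorem 9]. The language is regular if the feedback weight $a$ of the analog unit satisfies $0<|a|<1$ and all expansions of the thresholds in base $1/a$ are eventually quasi-periodic [1, Theorem 5]. He asked whether this condition is necessary, and what happens for real $a$ or for $|a|>1$.

The sufficient condition was later extended to real weights [3]. An exact condition is known for a single cut language [4], and no NN1A accepts a non-regular deterministic context-free language [6]. To our knowledge, no exact condition has been given for networks. The difficulty is that the outcomes of earlier comparisons decide which digits enter the analog unit, and hence which expansions matter.

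In this paper we strengthen both conclusions of [1].

- For all real weights with $|a|\notin\{0,1\}$, the language is regular iff every *critical* expansion of a threshold is eventually quasi-periodic (Theorem 1). The original condition is not necessary (Example 1).
- Let $0<|a|<1$, where $a$ is not algebraic with a conjugate of modulus 1. Then regularity is determined at finitely many test points, and it is equivalent to correctness in finite precision (Theorem 3).
- For rational weights with $0<|a|<1$, the language can be effectively compared with any regular language, and an equivalent finite automaton can be found whenever one exists (Theorem 4). We do not decide regularity itself. Doing so would solve the target discounted-sum problem (Theorem 5).
- For rational weights with $0<|a|<1$, languages accepted *offline* are context-sensitive as well (Theorem 6). This answers the contractive case of a question of Šíma (see [5], [6]).

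Several ingredients have precedents. The use of remainders of expansions follows Šíma and Savický [4]. Lemma 3 adapts the classical method of bounding conjugates [12]. Arguments about gaps are familiar from piecewise contractions [13]. Networks that tolerate noise are known to accept only regular languages [8], [9], and finite approximations decide reachability in systems assumed to be robust [10]. The main new step is Lemma 4, from which we derive the required robustness instead of assuming it.

Sections II and III describe the networks and their automata. Section IV proves the general criterion. Section V develops the finite criteria, and Section VI derives their computational consequences. Section VII lists open problems.

## II. NEURAL ACCEPTORS WITH ONE ANALOG UNIT

We use the model of [1], allowing real weights unless stated otherwise. An NN1A $N$ has units $1,\dots,s$ with states $y_1,\dots,y_s$. When unit $j$ is updated, it computes $\xi_j=w_{j0}+\sum_{i=1}^s w_{ji}y_i$. A unit $j<s$ takes state 1 if $\xi_j\ge0$ and state 0 otherwise. The analog unit $s$ starts in state 0 and takes state $\sigma(\xi_s)$, where $\sigma(\xi)=\min(1,\max(0,\xi))$.

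The symbols of a word over a finite alphabet $\Sigma$ are clamped successively on binary input units. Each symbol is processed by the same finite schedule of parallel updates, and the analog unit takes part only in the last of them. The word belongs to $L(N)$ if a binary output unit is active after the last symbol has been processed.

As in [1], the weights determine a feedback weight, a set of digits, and a set of thresholds:

$$a=w_{ss},\qquad B=\Big\{w_{s0}+\sum_{i=1}^{s-1}w_{si}y_i\Big\},$$

$$C=\{0,1\}\cup\left([0,1]\cap\Big\{-\frac{w_{j0}+\sum_{i=1}^{s-1}w_{ji}y_i}{w_{js}}\ \Big|\ j<s,\ w_{js}\ne0\Big\}\right).$$

Here $y_1,\dots,y_{s-1}$ range over $\{0,1\}$.

## III. AUTOMATA WITH A REGISTER

While a symbol is being processed, the binary units sense the analog state $z$ only through the signs of $z-c$ for $c\in C$. Thus $N$ is a *finite automaton with a register* [2], which we denote by $A$.

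Its finite set $Q$ of control states records the binary units, with start state $q_{\rm in}$ and accepting states $F\subseteq Q$. Starting from $(q_{\rm in},0)$, it makes one step

$$(q,z)\longmapsto(q',\sigma(az+b))$$

per symbol. The state $q'$ and the digit $b\in B$ depend only on $q$, the symbol, and the signs of $z-c$ for $c\in C$. Throughout, $L=L(A)=L(N)$.

Let $R_q$ be the set of values $z$ for which $(q,z)$ is reachable, and let $L(q,z)$ be the language accepted from $(q,z)$. By the Myhill–Nerode theorem, $L$ is regular iff there are finitely many *residuals* $L(q,z)$ with $z\in R_q$. For a word $x$ and any $z\in[0,1]$, put $\varphi_{q,x}(z)=1$ if $x\in L(q,z)$, and $\varphi_{q,x}(z)=0$ otherwise.

**Lemma 1:** Each $\varphi_{q,x}$ is a step function. That is, $[0,1]$ splits into finitely many intervals, possibly single points, on each of which it is constant.

*Proof:* Use induction on $|x|$, the empty word giving a constant function. On each piece determined by $C$, the first step has a fixed target state and is monotone in $z$. Preimages of intervals under monotone maps are intervals. ∎

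A *path* is a sequence of real numbers $z_0,\dots,z_m$, where $m\ge0$, such that $z_{i+1}-az_i\in B$ for all $i<m$. It need not come from a computation. A number is *periodic* if a path with $m\ge1$ leads from it to itself.

## IV. THE CHARACTERIZATION OF REGULAR NN1A LANGUAGES

For $|a|\notin\{0,1\}$ define

$$(\alpha,\widehat B)=\begin{cases}(a,\ B)&\text{if }|a|<1,\\(1/a,\ \{-b/a\mid b\in B\})&\text{if }|a|>1.\end{cases}$$

An *expansion* of $c$ is a representation $c=\sum_{k\ge0}d_k\alpha^k$ with $d_k\in\widehat B$. Its *remainders* $r_n=\sum_{k\ge0}d_{n+k}\alpha^k$ are bounded and satisfy $r_n=d_n+\alpha r_{n+1}$. Conversely, every bounded sequence satisfying such a recurrence is the remainder sequence of an expansion of $r_0$. The expansion is *eventually quasi-periodic* if some remainder occurs infinitely often. This is equivalent to the definition by quasi-repetends used in [1] (see [4]).

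Call $y\in[0,1]$ *critical* if, for some $q$, every neighborhood of $y$ contains $z,z'\in R_q$ with $L(q,z)\ne L(q,z')$. The set $E$ of critical values is closed. An expansion is *critical* if every subsequential limit of its remainders belongs to $E$.

**Lemma 2:** Suppose $E$ is finite. Let $(r_n)$ be a bounded sequence whose subsequential limits all lie in $E$. Assume $r_{n+1}=\lambda r_n+t_n$, where $|\lambda|\ge1$ and the $t_n$ come from a finite set. Then $r_n\in E$ for all large $n$.

*Proof:* Choose $e_n\in E$ nearest to $r_n$, so that $r_n-e_n\to0$. The numbers $e_{n+1}-\lambda e_n-t_n$ tend to 0 and take finitely many values, so they eventually vanish. From then on, $r_{n+1}-e_{n+1}=\lambda(r_n-e_n)$. Thus $|r_n-e_n|$ is eventually nondecreasing, and hence eventually 0. ∎

**Theorem 1:** For an NN1A with arbitrary real weights, the following are equivalent:

(i) $L$ is regular.

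(ii) $E$ is finite.

If $|a|\notin\{0,1\}$, they are also equivalent to:

(iii) Every critical expansion of every $c\in C$ is eventually quasi-periodic.

*Proof:* Assume (i), and choose a finite set $X$ of words that distinguishes all distinct residuals. By Lemma 1, all but finitely many $y$ have a neighborhood on which every $\varphi_{q,x}$ with $q\in Q$ and $x\in X$ is constant. Such a $y$ is not critical, which gives (ii). Lemma 2 with $\lambda=1/\alpha$ shows that (ii) implies (iii).

It remains to derive (i). If $a=0$, only finitely many configurations are reachable, and (i) holds.

*The case $|a|\ge1$.* Suppose $L$ is not regular. The words that are shortest among those having the same residual form an infinite prefix-closed set. König's lemma gives an infinite input whose configurations $(q_n,z_n)$ have pairwise distinct residuals. Every subsequential limit of $(z_n)$ is therefore critical, and no value occurs more than $|Q|$ times.

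Since $z_0=0$, there is a last index $m$ with $z_m\in\{0,1\}$. No later step saturates, so $z_{n+1}=az_n+b_n$ with $b_n\in B$ for $n\ge m$. By Lemma 2, (ii) fails. If $|a|>1$, then $z_m,z_{m+1},\dots$ are the remainders of a critical expansion of $z_m\in C$ that is not eventually quasi-periodic, so (iii) fails too.

*The case $0<|a|<1$.* Assume (iii). Let $Y$ be the set of numbers from which a path lying entirely in $E$ leads to $C$. Sort $Y$ into levels by the length of a shortest such path. Each level is finite.

If $Y$ were infinite, König's lemma would give distinct numbers $r_0\in C,r_1,r_2,\dots$ in $E$ with $r_n-ar_{n+1}\in B$. They would be the remainders of a critical expansion, contradicting (iii). So $Y$ is finite, and so is

$$Z=[0,1]\cap\big(C\cup\{(y-b)/a\mid y\in Y,\ b\in B\}\big).$$

By definition $Z\cap E\subseteq Y$. Hence there is $\varepsilon>0$ such that, for every $y\in Z\setminus Y$ and every $q$, all values of $R_q$ within $\varepsilon$ of $y$ have the same residual.

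Call $z,z'\in R_q$ *close* if $|z-z'|<\varepsilon$ and the closed interval $I$ between them misses $Y$. We prove by induction on $|x|$ that $\varphi_{q,x}(z)=\varphi_{q,x}(z')$ for all close pairs. This is clear for the empty word. If $I$ meets $Z$, it follows from the choice of $\varepsilon$.

Otherwise $I$ misses $C$, so the first symbol produces the same state and the same digit $b$ at $z$ and $z'$. Moreover, $aI+b$ misses $Y$. The values $\sigma(az+b)$ and $\sigma(az'+b)$ either coincide or span a subinterval of $aI+b$. In the latter case they are close, and the induction hypothesis applies.

Finally, $[0,1]\setminus Y$ is a finite union of intervals shorter than $\varepsilon$. There are thus finitely many residuals. ∎

Dropping the word "critical" from (iii) gives a sufficient condition. For $0<|a|<1$ it yields [1, Theorem 5], and for $|a|>1$ it is the corresponding extension.

An exact condition must involve more than $a$, $B$, and $C$, because choosing a constantly inactive unit as the output does not change these parameters. The next example shows that the old condition can fail even when the threshold decides acceptance.

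**Example 1:** Let $a=2/3$. The first input bit is loaded into the register, and each later bit replaces $z$ by $\frac23z+\frac16$. There is one accepting and one rejecting state besides the start state. The accepting state is entered exactly when the current bit is 1 and $z>1/2$ before the update.

The register takes the values $\frac12\pm\frac12(\frac23)^n$, so $L=1\{0,1\}^*1$ and $E=\{1/2\}$. The threshold $1/2$ has an expansion with digits 0 and 1, since $[0,3]=a[0,3]\cup(1+a[0,3])$. Its $n$th remainder has reduced denominator $2^{n+1}$, so it is not eventually quasi-periodic.

A non-regular cut language is never context-free [4]. For networks with real weights this dichotomy fails, so "regular" cannot be replaced by "context-free" in Theorem 1.

**Example 2:** Let $u_1u_2\dots=0\,1\,0^2\,1\,0^3\,1\cdots$. The language of all binary words that are not prefixes of this sequence is a standard non-regular context-free language (cf. [14]). A pushdown automaton guesses a block of zeros whose length is inconsistent with that of its predecessor.

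Using the encoding of [7], put $\theta_n=\sum_{i\ge1}(2u_{n+i}+1)4^{-i}$. Then $u_{n+1}=1$ iff $\theta_n\ge2/3$, and $\theta_{n+1}=4\theta_n-2u_{n+1}-1$. A network with $a=4$ loads the weight $\theta_1$ at the first symbol, generates the sequence, and accepts once the input has differed from it. Thus the theorem of [6] on deterministic context-free languages does not extend to all context-free languages when real weights are allowed.

## V. NN1A AND FINITE PRECISION

Call $a$ *hyperbolic* if $0<|a|<1$ and $a$ is not an algebraic number with a conjugate of modulus 1. This includes all rational and all transcendental $a$ with $0<|a|<1$. In this section $a$ is hyperbolic, and the other weights are arbitrary reals.

We first isolate the values that must be stored exactly. Let

$$C^*=C\cup\{z\in[0,1]\mid az+b\in\{0,1\}\text{ for some }b\in B\}.$$

A *grid* is a finite set $G$ with $C^*\subseteq G\subseteq[0,1]$ and the following property: every path inside $[0,1]$ that starts in $G$ or at a periodic number, and ends in $G$, lies entirely in $G$.

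**Lemma 3:** A grid exists. For rational weights one can take $G=[0,1]\cap\frac1D\mathbb Z$, where $D$ is a common denominator of $B\cup C^*$.

*Proof:* Let $S$ consist of the numbers on paths that start in $C^*$ or at a periodic number and end in $C^*$. Concatenation of paths shows that $S\cap[0,1]$ is a grid, provided $S$ is finite. Each $y\in S$ satisfies

$$y=a^{-m}c-\sum_{i=1}^m b_ia^{-i},\tag{1}$$

$$y=a^ne+\sum_{i=0}^{n-1}b'_ia^i,\tag{2}$$

where $c\in C^*$, and either $e\in C^*$ or $e=(1-a^\ell)^{-1}\sum_{i=0}^{\ell-1}b''_ia^i$. All digits belong to $B$.

Put $K=\mathbb Q(a)$ and choose a basis of the $K$-span of $B\cup C^*$. It suffices to show that each coordinate functional $\pi$ takes finitely many values on $S$. We apply $\pi$ to (1) and (2).

If $a$ is transcendental, scale $\pi$ so that $\pi(B\cup C^*)\subset\mathbb Z[a]$. Let these polynomials have degree at most $k$ and coefficients of modulus at most $M$. By (1), $\pi(y)$ is a Laurent polynomial with exponents at most $k$ and integer coefficients of modulus at most $(k+2)M$. By (2), it has no pole at 0. This leaves finitely many possibilities.

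If $a$ is algebraic, scale $\pi$ so that $\pi(B\cup C^*)$ consists of algebraic integers. For every non-archimedean absolute value on $K$ we get $|\pi(y)|\le1$, from (1) when $|a|\ge1$ and from (2) when $|a|<1$. Hence $\pi(y)$ is an algebraic integer. In every complex embedding $|a|\ne1$, so (1) or (2) bounds $|\pi(y)|$ by a geometric series, independently of $y$. Only finitely many algebraic integers of $K$ have all conjugates within a given bound.

For rational weights, apply the non-archimedean estimate to $Dy$, allowing endpoints in $[0,1]\cap\frac1D\mathbb Z$ in place of $C^*$. It gives $Dy\in\mathbb Z$. ∎

Fix a grid $G$. The components of $[0,1]\setminus G$ are open intervals, which we call *segments*. Since $C^*\subseteq G$, the step from a given state on a given symbol has a fixed target state and digit throughout a segment. It is either *linear*, acting as $f(z)=az+b\in(0,1)$, or a *reset* to a constant 0 or 1.

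Put $W_q=R_q\setminus G$. Call $y\in[0,1]\setminus G$ *outer* if a path inside $[0,1]$ leads from $y$ to $G$. Every reachable value ends a path inside $[0,1]$ that starts at 0 or 1. The grid property therefore gives two facts.

- **(W1)** A linear step from $q$ to $q'$ takes values in $W_q$ to values in $W_{q'}$.
- **(W2)** No outer number is reachable.

**Lemma 4:** Let $y_0$ be an outer number in the closure $\overline{W_{q_0}}$ for some state $q_0$.

(a) For $i\ge1$ there are states $q_i$, symbols $x_i$, and outer numbers $y_i\in\overline{W_{q_i}}$ such that a linear step on $x_i$ takes $(q_i,y_i)$ to $(q_{i-1},y_{i-1})$. The numbers $y_0,y_1,\dots$ are pairwise distinct.

(b) The number $y_0$ is a limit of points of $W_{q_0}$ from both sides.

*Proof:* (a) Suppose $(q_{i-1},y_{i-1})$ has been found. By (W2), $y_{i-1}$ is a limit of distinct elements of $W_{q_{i-1}}$. Each of them arises from a reachable configuration by an unsaturated step, and only finitely many arise from grid values. Pass to a subsequence for which the preceding state $q_i$, the symbol $x_i$, and the preceding segment $J_i$ are fixed. Let $f_i$ be the corresponding linear map.

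The preceding values converge to $y_i=f_i^{-1}(y_{i-1})$, which lies in $\overline{J_i}\cap\overline{W_{q_i}}$. A path inside $[0,1]$ leads from $y_i$ through $y_0\notin G$ to $G$. By the grid property, $y_i$ is neither in $G$ nor periodic. Hence it lies in $J_i$, is outer, and differs from $y_0,\dots,y_{i-1}$.

(b) A *gap* of $q$ is a component of $[0,1]\setminus(G\cup\overline{W_q})$. If the assertion fails, $y_0$ is an endpoint of a gap $H_0$ of $q_0$.

Suppose $y_{i-1}$ is an endpoint of a gap $H_{i-1}$ of $q_{i-1}$. Then $J_i\cap f_i^{-1}(H_{i-1})$ is a nonempty open interval with endpoint $y_i$. By (W1) it misses $W_{q_i}$, so it lies in a gap $H_i$ of $q_i$ with endpoint $y_i$. If $f_i^{-1}(H_{i-1})\subseteq J_i$, then $H_i$ is longer than $H_{i-1}$, because $|a|<1$. Otherwise $H_i$ has an endpoint in $G$.

Only finitely many gaps have an endpoint in $G$. The lengths of all the $H_i$ therefore have a positive lower bound. Since the gaps of each state are disjoint, only finitely many gaps are that long. This contradicts the distinctness of their endpoints $y_i$. ∎

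The *test points* are the elements of the finite set

$$P=\{y\in[0,1]\setminus G\mid ay+b\in G\text{ for some }b\in B\}.$$

They are outer. Choose $\eta_0>0$ so that, for all $y\in P$ and $q\in Q$,

$$\operatorname{dist}(y,W_q)<\eta_0\quad\Longrightarrow\quad y\in\overline{W_q}.\tag{3}$$

A configuration $(q,p)$ with $p\notin G$ is *$\eta$-near* if the segment of $p$ contains some $z\in W_q$ with $|z-p|<\eta$.

**Lemma 5:** Let $(q,p)$ be $\eta$-near, where $\eta\le\eta_0$. If a linear step $f$ takes it to $(q',f(p))$ with $f(p)\notin G$, then $(q',f(p))$ is $|a|\eta$-near.

*Proof:* Take $z$ as in the definition. By (W1), $f(z)\in W_{q'}$. We are done if $f(z)$ and $f(p)$ lie in the same segment.

Otherwise let $g$ be the grid point between them that is nearest to $f(p)$. Then $y=f^{-1}(g)$ lies strictly between $z$ and $p$. Thus $y\in P$, and $y\in\overline{W_q}$ by (3). Lemma 4(b) supplies $z'\in W_q$ strictly between $y$ and $p$. The value $f(z')\in W_{q'}$ lies strictly between $g$ and $f(p)$. It is therefore in the segment of $f(p)$, at distance less than $|a|\eta$. ∎

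We now define finite-precision computation. A *subdivision* $\mathcal P$ cuts $[0,1]$ at finitely many points, including all of $G$, into closed *cells*. Its *mesh* is the greatest length of a cell.

The nondeterministic finite automaton $A_{\mathcal P}$ has states $(q,g)$ with $g\in G$ and states $(q,I)$ with $I$ a cell. It starts in $(q_{\rm in},0)$ and accepts when $q\in F$. On each symbol it moves as follows.

- From $(q,g)$ it computes the exact successor $(q',z')$. It goes there if $z'\in G$, and otherwise to any $(q',I')$ with $z'\in I'$.
- From $(q,I)$ it uses the step of $A$ on the segment containing the interior of $I$. A reset is performed exactly. A linear step $f$ leads to any $(q',I')$ such that the interiors of $f(I)$ and $I'$ meet.

Every computation of $A$ is matched by a run of $A_{\mathcal P}$ with the same control states. Indeed, by (W1), a reachable value $z\in I$ off the grid stays off the grid under a linear step, and some cell containing $f(z)$ overlaps $f(I)$ in a nondegenerate interval. The next theorem shows that the additional runs violate no given regular specification once the mesh is small.

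**Theorem 2:** Let $a$ be hyperbolic and let $U$ be a regular language. For every subdivision $\mathcal P$ of sufficiently small mesh, the words of $U$ lead $A$ and $A_{\mathcal P}$ to the same set of control states.

*Proof:* Form the product of $A$ with a deterministic finite automaton for $U$. It has the same $a$, $B$, $C$, and $G$, and forming the product commutes with passing to $A_{\mathcal P}$. The preceding lemmas apply to it. It therefore suffices to prove, for an arbitrary $A$, that every control state reachable in $A_{\mathcal P}$ is reachable in $A$.

Let the mesh be $h\le(1-|a|)\eta_0$, and put $\eta=h/(1-|a|)$. We verify two assertions by induction along a run of $A_{\mathcal P}$:

- every visited state $(q,g)$ is reachable in $A$;
- for every visited state $(q,I)$ and every interior point $p$ of $I$, the configuration $(q,p)$ is $\eta$-near.

A move from $(q,g)$ produces a reachable configuration $(q',z')$. If $z'\notin G$, then $z'$ itself witnesses the second assertion, since $h<\eta$. A reset from $(q,I)$ is also performed by $A$ from a reachable value in the same segment.

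For a linear move from $(q,I)$ to $(q',I')$, choose an interior point $p$ of $I$ such that $f(p)$ is interior to $I'$. By Lemma 5, $(q',f(p))$ is $|a|\eta$-near. Every interior point of $I'$ lies in the same segment, within $h$ of $f(p)$. Since $|a|\eta+h=\eta$, the second assertion is preserved.

Either assertion implies that the visited control state is reachable in $A$. ∎

For $0<y<1$, let $L^-(q,y)$ and $L^+(q,y)$ consist of the words $x$ for which the left, respectively right, limit of $\varphi_{q,x}$ at $y$ is 1. Call $A_{\mathcal P}$ *unanimous* if no word has both an accepting and a rejecting run.

**Theorem 3:** For an NN1A with real weights and hyperbolic feedback weight, the following are equivalent:

(i) $L$ is regular.

(ii) $L^-(q,y)=L^+(q,y)$ for every state $q$ and every test point $y\in P\cap\overline{R_q}$.

(iii) $A_{\mathcal P}$ is unanimous for all subdivisions of sufficiently small mesh.

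(iv) $A_{\mathcal P}$ is unanimous for some subdivision.

Every unanimous $A_{\mathcal P}$ accepts $L$.

*Proof:* If $L$ is regular, apply Theorem 2 to $L$ and to its complement. For small mesh, all runs on words of $L$ accept and all other runs reject. This gives (iii), which implies (iv). A unanimous $A_{\mathcal P}$ accepts $L$ because its runs include the computations of $A$. Thus (iv) implies (i).

Suppose (ii) fails at $(q_0,y_0)$, as witnessed by a word $x$. Since $y_0\notin G$, we have $y_0\in\overline{W_{q_0}}$. Take the sequence from Lemma 4(a). The word $x_i\cdots x_1$ maps a neighborhood of $y_i$ affinely onto a neighborhood of $y_0$. Hence $x_i\cdots x_1x$ distinguishes $L^-(q_i,y_i)$ from $L^+(q_i,y_i)$. By Lemma 4(b), values of $R_{q_i}$ approach $y_i$ from both sides. All the distinct numbers $y_i$ are therefore critical, and $L$ is not regular by Theorem 1.

Conversely, assume (ii). We claim that the one-sided limits of $\varphi_{q,x}$ agree at $p$ whenever $(q,p)$ is $\eta_0$-near. Use induction on $|x|$. If $x$ is empty or its first step is a reset, the function is constant on the segment of $p$. For a linear first step $f$ with $f(p)\notin G$, apply Lemma 5 and the induction hypothesis. If $f(p)\in G$, then $p\in P$, and (3) and (ii) give the claim.

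The same induction, using (W1), shows that $\varphi_{q,x}$ is constant in a neighborhood of every $z\in W_q$.

Now let $z<z'$ be elements of $W_q$ in one segment, with $z'-z<\eta_0$. For every $p\in[z,z']$ the configuration $(q,p)$ is $\eta_0$-near. Each step function $\varphi_{q,x}$ thus has equal one-sided limits throughout $[z,z']$ and is continuous at both ends. Hence $L(q,z)=L(q,z')$. As $G$ is finite, there are finitely many residuals. ∎

## VI. THE COMPUTATIONAL POWER OF CONTRACTIVE NN1A

Emptiness is undecidable for context-sensitive grammars. Contractive networks with rational weights accept some non-context-free languages [1, Theorem 7], yet the following problems can be solved for them.

**Theorem 4:** Given an NN1A with rational weights and $0<|a|<1$, and a finite automaton for a language $U$, one can decide each of

$$L\cap U=\emptyset,\qquad L\subseteq U,\qquad U\subseteq L,\qquad L=U.$$

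There is also an algorithm that, given such a network, halts iff $L$ is regular, and then outputs a finite automaton for $L$.

*Proof:* Use the rational grid of Lemma 3. Let $A_k$ be the automaton for the uniform subdivision of mesh $1/(kD)$. It is computable from $N$ and $k$.

Search in parallel for a word in $L\cap U$ and for a $k$ such that $A_k$ accepts no word of $U$. The latter certifies $L\cap U=\emptyset$, because $L\subseteq L(A_k)$. By Theorem 2, one of the searches succeeds. The other questions follow by complementing $U$ or $F$.

For the last assertion, test $A_1,A_2,\dots$ for unanimity, which is a reachability question in the product of $A_k$ with itself. Theorem 3 proves this algorithm correct. ∎

The *target discounted-sum problem* asks, for rational $t$ and rational $0<\lambda<1$, whether $t=\sum_{k\ge0}d_k\lambda^k$ for some $d_k\in\{0,1\}$. Its decidability was left open in [11] and, to our knowledge, remains open.

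**Theorem 5:** If regularity is decidable for NN1A with rational weights and $0<a<1$, then the target discounted-sum problem is decidable.

*Proof:* Put $a=\lambda$, $B=\{0,1-\lambda\}$, and $c=(1-\lambda)t$. We must decide whether $c$ has an expansion. This is immediate unless $0<c<1$.

Consider the network that updates $z$ to $\lambda z+(1-\lambda)x$ on input bit $x$, and accepts iff $z\ge c$ held before the last bit. Its language is regular iff the cut language of words leading to $z<c$ is regular. By the theorem of Šíma and Savický [4], quoted as [1, Theorem 4], this holds iff every expansion of $c$ is eventually quasi-periodic.

If the language is not regular, $c$ therefore has an expansion. If it is regular, every expansion of $c$ has arbitrarily late periodic remainders. All its remainders lie in $[0,1]$, and hence in the rational grid $G$. An expansion then exists iff $c$ is reachable from a cycle in the finite graph on $G$ with edges $z\to az+b$, $b\in B$. ∎

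Finally, consider the *offline* protocol [5], [6]. Here the analog unit is updated at every step, and the network requests each new symbol after an unrestricted number of steps. Such a network is an automaton with a register in which some control states are *silent*: their steps neither depend on nor consume input. The *waiting time* of a configuration is the number of steps until a non-silent state is reached. Lemma 3 and (W1) hold unchanged.

**Theorem 6:** For every offline NN1A with hyperbolic feedback weight, there is a constant $T$ such that the waiting time of each reachable configuration is either at most $T$ or infinite. Consequently, every language accepted offline with rational weights and $0<|a|<1$ is context-sensitive.

*Proof:* A pair consisting of a state $q$ and a segment $J$ is *terminal* if $q$ is non-silent or its step on $J$ is a reset. Let $X_0$ be the union of the sets $\{q\}\times J$ over terminal pairs. Let $X_{n+1}$ consist of the configurations in non-terminal pairs whose successors lie in $X_n$. Since silent steps are deterministic, the sets $X_n$ are pairwise disjoint.

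Each $X_n$ splits into finitely many disjoint *pieces*. Those of $X_0$ are the sets $\{q\}\times J$. Those of $X_{n+1}$ are the nonempty sets $\{q\}\times(J\cap f^{-1}(H))$, where $(q,J)$ is non-terminal, its step $f$ leads to $q'$, and $\{q'\}\times H$ is a piece of $X_n$.

Every piece has an endpoint in $G$ or is longer than the piece from which it arose. By disjointness, at most $2|Q||G|$ pieces have an endpoint in $G$. The lengths of all pieces thus have a positive lower bound, so there are finitely many pieces altogether. Hence $X_n=\emptyset$ for all $n\ge n_0$, for some $n_0$.

Let $T_0$ bound the finite waiting times in $Q\times G$. Consider a reachable configuration off the grid with finite waiting time. By (W1), its computation stays off the grid until it enters $X_0$, which takes fewer than $n_0$ steps. It is then in a non-silent state, or it reaches $Q\times G$ in one more step. We may take $T=n_0+T_0$.

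For rational weights, a Turing machine simulates the network exactly and rejects if a silent phase exceeds $T$ steps. On an input of length $n$ it simulates $O(n)$ steps, using fractions with $O(n)$ bits. The language is thus decidable in linear space, and so is context-sensitive. ∎

## VII. CONCLUSION

The quasi-periodicity condition of [1] becomes necessary and sufficient when it is restricted to critical expansions, and in this form it holds for all real weights with $|a|\notin\{0,1\}$. For hyperbolic feedback weights, non-regularity is witnessed at one of finitely many test points, and every network with a regular language works in finite precision. For rational contractive networks we also obtained decision procedures and the context-sensitive bound in the offline protocol.

Decidability of regularity remains open and is at least as hard as the target discounted-sum problem. We do not know whether Theorems 4 and 6 have analogues for non-integer rational $a$ with $|a|>1$. Nor do we know whether a non-regular context-free language, such as that of Example 2, can be accepted with rational weights.
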